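# A steplength threshold for convergence of the Dikin-type affine scaling iterates in symmetric conic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The primal-dual Dikin-type affine scaling method reduces the duality gap of a symmetric conic optimization problem at a linear rate. We ask whether its iterates converge. Let $r$ be the order of the cone. We take a constant steplength $\alpha\le c_0/\sqrt r$, where $c_0$ is a small absolute constant, and a strictly feasible starting point with proximity measure at most $1/(\alpha\sqrt r)$. If $\alpha\le c_0/r$, the iterates converge to a maximally complementary solution that is independent of the starting point. Strict complementarity is not needed. The order $1/r$ is sharp: there is a semidefinite problem on which, for $C_0/r\le\alpha\le c_0/\sqrt r$ with $C_0$ an absolute constant, the iterates fail to converge from almost every such starting point. For second-order conic problems, and for strictly complementary problems, convergence holds for all $\alpha\le c_0/\sqrt r$.

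**Keywords** Dikin-type affine scaling method · convergence of iterates · strict complementarity · Euclidean Jordan algebra

**Mathematics Subject Classification** 90C51 · 90C22 · 90C25

## 1 Introduction

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$ with cone of squares $\mathcal K$, and let $A$ be a surjective linear map. Symmetric conic optimization (SCO) deals with the pair

$$(P)\ \ \min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad (D)\ \ \max\{b^Ty: A^*y+s=c,\ s\in\mathcal K\}.$$

It includes linear (LO), second-order conic (SOCO) and semidefinite optimization (SDO). We assume throughout that both problems are strictly feasible.

Jansen et al. [10] introduced the primal-dual Dikin-type method for LO, de Klerk et al. [11] extended it to SDO, and Mohammad-Nezhad and Terlaky [14] to SCO. In [14], the steplength is $\alpha=1/(\tau\sqrt r)$, where $\tau$ bounds the proximity measure of the starting point. The duality gap then falls by a factor $e^{-L}$ within $O(\tau rL)$ iterations. The distinctive feature of the method is that a single direction both centers and reduces the gap. One might therefore expect the iterates to forget their starting point and settle at one optimal solution, as the central path does.

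For LO, convergence of primal-dual iterates was studied by Tapia et al. [20] and Gonzaga and Tapia [7]. For SDO, Luo et al. [13] analyzed a path-following method under strict complementarity, with neighborhoods that shrink to the central path. Without strict complementarity the central path still converges, although not always to the analytic center (Halická et al. [9]), and its rate is bounded by Basu and Mohammad-Nezhad [1]. These two results do not extend directly to iterates that keep a fixed relative distance from the path.

Two kinds of failure are known for primal-dual affine scaling. Muramatsu and Vanderbei [15] found convergence to non-optimal points for directions other than the Nesterov–Todd (NT) direction [16]. Bruin et al. [3] found period doubling and chaos in a model of the Dikin-type method for LO. Their model omits the second-order term of the step, and it becomes unstable when the step exceeds two thirds of its maximal value.

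In this paper, we determine the order of the largest constant steplength that guarantees convergence of the iterates. There are absolute constants $c_0,C_0>0$ such that the following holds for the steplength $\alpha=1/(\tau\sqrt r)$ with $\tau\ge1/c_0$, and for starting points of proximity at most $\tau$.

- If $\alpha\le c_0/r$, the iterates converge on every SCO problem, to a limit independent of the starting point (Theorem 1).
- The same holds without the condition $\alpha\le c_0/r$ for SOCO, and for every problem with a strictly complementary solution (Theorem 1).
- If $\alpha\ge C_0/r$, there is an SDO problem with five variables and blocks of size at most three on which the iterates fail to converge from almost every starting point (Theorem 2).

Thus, for fixed $\tau\ge1/c_0$ and large $r$, the default steplength gives convergence for SOCO but not for SDO. The failure occurs with short steps, close to the central path, while the gap decreases at the guaranteed rate.

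The threshold has a simple explanation. The second-order term of the step can hold the iterates at a distance of order $\alpha\sqrt r$ from the path. The scaled problem can rotate at a speed of order $\sqrt r$. The product $\alpha r$ of these two quantities competes with the centering effect, whose rate is one. In SOCO, the displacement is nearly a multiple of the identity in each block, so rotations hardly affect it.

Section 2 describes the limit of the scaled problem along the central path. Section 3 recalls the algorithm and expands its step. Section 4 proves convergence, and Section 5 gives the counterexample. The Appendix lists the Jordan algebraic facts that we use.

## 2 The central path for SCO

We write $\|\cdot\|$ for the Frobenius norm on $\mathcal J$ and for the induced operator norm. The letter $C$ and the symbol $O(\cdot)$ involve absolute constants only. The simple ideals of $\mathcal J$ have identities $e_j$ and ranks $r_j$. An element is *central* if it lies in the span of the $e_j$. We decompose $a=a^c+a^\circ$, with $a^c$ central and $a^\circ$ orthogonal to every $e_j$.

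Let $\mathcal N=\ker A$. Since $s$ determines $y$, we work with pairs $(x,s)$. The central path $(x(\mu),s(\mu))$ consists of the strictly feasible pairs with $s(\mu)=\mu x(\mu)^{-1}$ [6]. It is smooth, semialgebraic, and bounded as $\mu\downarrow0$. A bounded semialgebraic function of $\mu$ has a limit at $0$ [2, Proposition 3.18]. Hence, as in [1,9], the path converges to an optimal pair $(\bar x,\bar s)$.

Put $g_\mu=P(x(\mu)^{1/2})$, so that $\mu g_\mu^{-1}=P(s(\mu)^{1/2})$. The scaling

$$\hat x=g_\mu^{-1}x,\qquad \hat s=\mu^{-1}g_\mu s \tag{1}$$

moves the $\mu$-center to $(e,e)$. It turns the affine constraints into $\hat x\in e+\mathcal L_\mu$ and $\hat s\in e+\mathcal L_\mu^\perp$, where $\mathcal L_\mu=g_\mu^{-1}\mathcal N$.

**Definition 1** A *model* is a pair $(\mathcal L,Z)$, where $\mathcal L$ is a subspace of $\mathcal J$ and $Z=L(p)+\Omega$ with $\Omega$ a derivation, such that

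$$Z\mathcal L\subseteq\mathcal L,\quad p\in\mathcal L,\quad q:=e-p\in\mathcal L^\perp,\quad \|Z\|\le6\sqrt r,\quad 0\le\langle e_j,p\rangle\le r_j\ \text{ for all } j.$$

Its affine constraints are $x\in e+\mathcal L$ and $s\in e+\mathcal L^\perp$.

Note that $\|p\|,\|q\|\le\sqrt r$. For $\lambda>0$, the map

$$T_\lambda(x,s)=(\lambda^Zx,\ \lambda^{I-Z^*}s)$$

preserves the feasible set of a model and multiplies the gap by $\lambda$. The next lemma shows that every problem has this self-similarity in the limit.

**Lemma 1** *There is a model $(\mathcal L,Z)$ such that, as $\mu\downarrow0$, we have $\mathcal L_\mu\to\mathcal L$ and $g_\mu^{-1}g_{\lambda\mu}\to\lambda^Z$, locally uniformly in $\lambda>0$.*

*Proof* Let $Z_\mu=\mu g_\mu^{-1}\,dg_\mu/d\mu$. By Lemma A.2, $Z_\mu=L(p_\mu)+\Omega_\mu$ with $\Omega_\mu$ a derivation. Differentiating $x(\mu)=g_\mu e$ and $s(\mu)=\mu g_\mu^{-1}e$ gives $p_\mu\in\mathcal L_\mu$ and $e-p_\mu\in\mathcal L_\mu^\perp$. Hence $\|p_\mu\|\le\sqrt r$.

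Since $g_\mu$ is self-adjoint, $g_\mu Z_\mu=Z_\mu^*g_\mu$, and so

$$g_\mu Z_\mu+Z_\mu g_\mu=2L(p_\mu)g_\mu .$$

The operator $g_\mu$ is a positive scalar on each Peirce space of $x(\mu)$. Therefore, each Peirce block of $Z_\mu$ is the corresponding block of $L(p_\mu)$ times a number in $[0,2]$. By Lemma A.1 and the Cauchy–Schwarz inequality, for all $a,a'\in\mathcal J$,

$$|\langle Z_\mu a,a'\rangle|\le2\sum_{i,j,k}\|(p_\mu)_{ij}\|\,\|a_{jk}\|\,\|a'_{ki}\|\le4\sqrt2\,\|p_\mu\|\,\|a\|\,\|a'\| .$$

Thus $\|Z_\mu\|\le6\sqrt r$.

Both $Z_\mu$ and the orthogonal projector onto $\mathcal L_\mu$ are bounded and semialgebraic. They therefore have limits, which define $Z$ and $\mathcal L$. The operator $\Gamma=g_\mu^{-1}g_{\lambda\mu}$ solves $\lambda\,d\Gamma/d\lambda=\Gamma Z_{\lambda\mu}$ with $\Gamma(1)=I$, so $\Gamma\to\lambda^Z$. It maps $\mathcal L_{\lambda\mu}$ onto $\mathcal L_\mu$, which gives $Z\mathcal L\subseteq\mathcal L$.

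Finally, $\langle e_j,p_\mu\rangle=\mu\frac{d}{d\mu}\log\det x_j(\mu)$, where $x_j$ is the component in the $j$th ideal. The determinants of $x_j(\mu)$ and $s_j(\mu)$ are bounded, and their product is $\mu^{r_j}$. Hence $\langle e_j,p\rangle\in[0,r_j]$. □

**Lemma 2** *The pair $(\bar x,\bar s)$ is maximally complementary. If a strictly complementary solution exists, then $p\circ q=0$ in the model of Lemma 1.*

*Proof* Let $(x^*,s^*)$ be optimal, and let $(\hat x,\hat s)$ be its image under (1). Then $\hat x,\hat s\in\mathcal K$ and $\langle\hat x,\hat s\rangle=0=\langle\hat x-e,\hat s-e\rangle$, so $\operatorname{tr}\hat x+\operatorname{tr}\hat s=r$. Thus $x^*\preceq r x(\mu)$ and $s^*\preceq r s(\mu)$, which proves the first claim.

Under strict complementarity, $\bar x$ and $\bar s$ therefore have support idempotents $f$ and $e-f$. Take $(x^*,s^*)=(\bar x,\bar s)$, and let $(a,a')$ be an accumulation point of $(\hat x,\hat s)$ as $\mu\downarrow0$. Then $P(\bar x^{1/2})a=\bar x$ and $P(\bar s^{1/2})a'=\bar s$. This means that $P(f)a=f$ and $P(e-f)a'=e-f$. Since $a,a'\in\mathcal K$ and $\operatorname{tr}(a+a')=r$, we get $a=f$ and $a'=e-f$. As $e-a\in\mathcal L$ and $e-a'\in\mathcal L^\perp$, it follows that $p=e-f$ and $q=f$. □

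## 3 Dikin-type algorithm for SCO

### 3.1 The algorithm

For a strictly feasible pair, let $w$ be the NT scaling point, defined by $P(w)s=x$, and let $v=P(w)^{-1/2}x$. Up to a positive factor, the search direction of [14] is the solution of

$$\Delta x\in\mathcal N,\qquad\Delta s\in\mathcal N^\perp,\qquad\Delta x+P(w)\Delta s=-P(x)s. \tag{2}$$

Equivalently, $d_x=P(w)^{-1/2}\Delta x$ and $d_s=P(w)^{1/2}\Delta s$ are orthogonal components of $-v^3$. We use the quantities

$$\mu=\frac{\langle x,s\rangle}r,\qquad\kappa=\frac{\lambda_{\max}(v^2)}{\lambda_{\min}(v^2)},\qquad\delta=\Big\|\frac{v^2}{\mu}-e\Big\|,\qquad\beta=\alpha\sqrt r,\qquad\theta=\frac\alpha{\sqrt r}.$$

Here $\kappa$ is the proximity measure of [14], and the default steplength corresponds to $\beta=1/\tau$. We call a strictly feasible pair *admissible* if $\kappa\le1/\beta$.

> **Algorithm 1** Dikin-type algorithm, without a stopping test
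>
> **Input** A steplength $\alpha>0$ and an admissible pair $(x^0,s^0)$
>
> **for** $k=0,1,2,\dots$
>
> Solve (2) at $(x^k,s^k)$, and set $t:=\alpha/\|v^2\|$
>
> Set $(x^{k+1},s^{k+1}):=(x^k+t\Delta x,\ s^k+t\Delta s)$

The step commutes with $(x,s,\mathcal N)\mapsto(gx,\gamma(g^*)^{-1}s,g\mathcal N)$ for every automorphism $g$ of $\mathcal K$ and every $\gamma>0$. In particular, it commutes with (1) and with $T_\lambda$. With $v_x=v+td_x$ and $v_s=v+td_s$, we have

$$v_x\circ v_s=v^2-tv^4+t^2d_x\circ d_s. \tag{3}$$

### 3.2 Feasibility and centering

The following lemma refines the neighborhood estimate of [10,14].

**Lemma 3** *Let $\beta\le1/10$. Then all iterates are admissible, $\mu_{k+1}\le(1-\theta)\mu_k$, and $\limsup\delta_k\le2\beta$.*

*Proof* Rescale so that $\lambda_{\max}(v^2)=1$, and put $\chi=1/\kappa\ge\beta$. Then $\theta\le t\le1/10$ and $t\|v^3\|^2\le\beta$. By (3) and Lemma A.4, the eigenvalues of $v_x\circ v_s$ lie in

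$$[\chi-t\chi^2-t\beta/4,\ \ 1-t+t\beta/4].$$

The left endpoint is positive, also for shorter steps. So the new pair is strictly feasible by Lemma A.4. By Lemma A.3,

$$\chi^+\ge\frac{\chi-t\chi^2-t\beta/4}{1-t+t\beta/4}=\chi+t\,\frac{\chi(1-\chi)-\beta(1+\chi)/4}{1-t+t\beta/4}.$$

For $\beta\le\chi\le3/4$, the right-hand side is at least $\chi(1+t/8)$. It is also increasing in $\chi$. Hence admissibility is preserved, and $\chi\ge3/4$ from some iteration on.

Taking traces in (3) gives $\mu^+=\mu-t\|v^2\|^2/r$, which lies between $(1-t)\mu$ and $(1-\theta)\mu$. The function $\lambda-t\lambda^2$ has Lipschitz constant $1-3t/2$ on $[3/4,1]$. Moreover, $t^2\|d_x\circ d_s\|\le t\beta/2$. Once $\chi\ge3/4$, Lemma A.3 therefore yields

$$\delta^+\le\frac{(1-3t/2)\mu\delta+t\beta/2}{(1-t)\mu}\le(1-t/2)\delta+t\beta .$$

Since $t\ge\theta$, the last claim follows. □

### 3.3 The normalized step

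Fix a model. Let $\Pi$ be the orthogonal projector onto $\mathcal L$, and put $R=2\Pi-I$. The feasible pairs with $\mu=1$ have the form

$$x=e+\Pi U,\qquad s=e+(I-\Pi)U,\qquad\operatorname{tr}U=0.$$

Put $z=P(x^{1/2})s$ and $\xi=z-e$. Then $\operatorname{tr}\xi=0$ and $\|\xi\|=\delta$. With $\psi(\lambda)=\lambda-1-\log\lambda$, the identity $\det z=\det x\det s$ gives $\operatorname{tr}\psi(x)+\operatorname{tr}\psi(s)=\operatorname{tr}\psi(z)$. Consequently, for any subspace $\mathcal L$,

$$\|U\|\le C\|\xi\|\quad\text{whenever }\|\xi\|\le1/2. \tag{4}$$

We need expansions whose constants do not depend on $\mathcal J$. We write $f=\mathcal O(M\|U\|^i)$ if $f$ extends holomorphically to a complex ball of absolute radius, on which $\|f\|\le CM\|U\|^i$. By Cauchy's estimate on complex lines, such a bound may be differentiated on a smaller ball.

Since $\|a\circ a'\|\le\|a\|\|a'\|$, the binomial series shows that

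$$x^{\pm1/2}-e,\quad w-e,\quad P(w)-I,\quad P(x)s-e$$

are all $\mathcal O(\|U\|)$, and that $\xi=U+\mathcal O(\|U\|^2)$. The contraction principle then gives the inverse map $U=\xi+\mathcal O(\|\xi\|^2)$. So $\xi$ is a coordinate on a ball of absolute radius.

With $n=(1+\langle\xi,\xi\rangle/r)^{1/2}$, the step has $t=\theta/n$ and multiplies the gap by $\lambda=1-\theta n$. The *normalized step* is the Dikin step followed by $T_{1/\lambda}$. We denote it by $\xi\mapsto\Phi(\xi)$.

The next lemma is the main tool. Its first-order part extends the familiar fact that the NT direction moves the eigenvalues of $v$ as in LO (cf. [19]), by keeping track of how the eigenvectors rotate.

**Lemma 4** *If $\beta$ is below an absolute constant, then*

$$\Phi(\xi)=\xi+\theta\big(\mathcal D(\xi)\xi-\xi+N(\xi)\big)+\theta^2F(\xi). \tag{5}$$

*Here $F=\mathcal O(r)$, the map $N=\mathcal O(\|\xi\|^2)$ sends central elements to central elements, and $\mathcal D(\xi)$ is a derivation with*

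$$\mathcal D(\xi)=\Omega+\tfrac12[L(p),L(R\xi)]+\mathcal O(\sqrt r\|\xi\|^2). \tag{6}$$

*Proof* By (2), $\Delta x+\Delta s=-(\Pi+P(w)(I-\Pi))^{-1}P(x)s$. Hence

$$\Delta x=-p+\mathcal O(\sqrt r\|\xi\|),\qquad\Delta s=-q+\mathcal O(\sqrt r\|\xi\|). \tag{7}$$

The normalized new primal point is $x_\theta=\lambda^{-Z}(x+t\Delta x)$. Expand the exponential, using $Ze=p$, $\|p\|\le\sqrt r$ and $\|Z\|\le6\sqrt r$. This gives

$$x_\theta=x+\theta\dot x+\mathcal O(\theta^2r),\qquad\dot x=nZx+\Delta x/n=\mathcal O(\sqrt r\|\xi\|).$$

The dual point is treated in the same way, with $I-Z^*$ and $q$. Passing to the coordinate $\xi$, we obtain $\Phi(\xi)=\xi+\theta\dot z+\mathcal O(\theta^2r)$. Dots denote derivatives at $\theta=0$.

To compute $\dot z$, put $Q_\theta=P(x_\theta^{1/2})$, $Q=Q_0$ and $W_\theta=\lambda^ZQ_\theta$. Then

$$W_\theta e=x+t\Delta x,\qquad z_\theta=\lambda^{-1}W_\theta^*(s+t\Delta s).$$

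By Lemma A.2, $Q^{-1}\dot W=L(d)-\mathcal D_1$, where $d=Q^{-1}\Delta x/n$ and $\mathcal D_1$ is a derivation. Let $u=z^{1/2}$. Equation (2), scaled to the pair $(e,z)$, reads $Q\Delta s/n=-z^2/n-P(u)d$. Therefore,

$$\dot z=nz-z^2/n+\mathcal D_1z+\big(L(u^2)-P(u)\big)d .$$

Put $a=L(u)^{-1}d$ and $\mathcal D_2=[L(a),L(u)]$. By the cubic identity in Lemma A.1,

$$\mathcal D_2z=\big(L(u^3)-L(u)L(u^2)\big)a=2\big(L(u^2)-L(u)^2\big)d=\big(L(u^2)-P(u)\big)d .$$

Derivations annihilate $e$. Hence (5) holds with $\mathcal D=\mathcal D_1+\mathcal D_2$ and

$$N=(n-1/n)z+(1-1/n)\xi-\xi^2/n .$$

It remains to prove (6). The operator $-\mathcal D_1$ is the skew part of $-nQ^{-1}ZQ+Q^{-1}\dot Q$. Here $Q=I+L(\Pi\xi)+\mathcal O(\|\xi\|^2)$, while $\dot Q=\mathcal O(\sqrt r\|\xi\|)$ is self-adjoint. So, up to $\mathcal O(\sqrt r\|\xi\|^2)$, we have $\mathcal D_1=\Omega+[L(p),L(\Pi\xi)]$. To the same accuracy, (7) gives $\mathcal D_2=-\frac12[L(p),L(\xi)]$. Adding these proves (6). □

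## 4 Convergence analysis of the Dikin-type algorithm

In this section, we show that $\Phi$ has an attracting fixed point under suitable conditions, and then return to the original problem. Let $B=\{\xi:\operatorname{tr}\xi=0,\ \|\xi\|\le\rho\}$, where $\rho$ is a small absolute constant. From now on $\beta\le c_0$, where the absolute constant $c_0$ is small relative to $\rho$.

**Lemma 5** *For $\xi\in B$,*

1. $\|\Phi(\xi)\|\le(1-\theta/2)\|\xi\|+\|\Phi(0)\|$, *and* $\|\Phi(0)\|\le C\theta\beta$;
2. $\|\Phi(\xi)^\circ\|\le(1-\theta/2)\|\xi^\circ\|+\|\Phi(\xi^c)^\circ\|$, *and* $\|\Phi(\xi^c)^\circ\|\le C\theta\beta$;
3. $\|\Phi'(\xi)\|\le1-\theta/2$ *whenever* $\|\xi^\circ\|\le\rho/\sqrt r$.

*Proof* The operator $\mathcal D(\xi)$ is skew-adjoint with norm $O(\sqrt r)$, and $\theta r=\beta$. Hence

$$\|(1-\theta)I+\theta\mathcal D(\xi)\|\le1-\theta+C\theta\beta .$$

On $B$, the map $\theta N+\theta^2F$ has Lipschitz constant at most $C\theta(\rho+\beta)$. Comparing (5) at $\xi$ and at $0$ gives Part 1.

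Derivations annihilate central elements, so $\mathcal D(\xi)\xi=\mathcal D(\xi)\xi^\circ$. Comparing (5) at $\xi$ and at $\xi^c$ gives Part 2, since $\Phi(\xi^c)^\circ=\theta^2F(\xi^c)^\circ$.

The derivative $\Phi'(\xi)\eta$ contains one further term, $\theta(\mathcal D'(\xi)\eta)\xi$. The operator $\mathcal D'(\xi)\eta$ is again a derivation. So this term has norm at most $C\theta\sqrt r\|\xi^\circ\|\|\eta\|$, which proves Part 3. □

In particular, $\Phi(B)\subseteq B$. For SOCO, the second bound in Part 2 improves by a factor $\sqrt r$.

**Lemma 6** *If $r_j\le2$ for all $j$, then $\|\Phi(\xi)^\circ\|\le C\theta\beta/\sqrt r$ for every central $\xi\in B$.*

*Proof* Since $z$ is central, so is $v=z^{1/2}$. Write $Z_w=P(w)^{-1/2}ZP(w)^{1/2}=L(p_w)+\Omega_w$. The operators $Z_w$ and $Z$ have the same trace on each simple ideal. By Lemma A.2, $\langle e_j,p_w\rangle=\langle e_j,p\rangle\in[0,2]$.

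We have $Zx\in\mathcal L$ and $(I-Z^*)s\in\mathcal L^\perp$. Since $\Omega_wv=0$, the NT scalings of these two vectors are $v\circ p_w$ and $v-v\circ p_w$. Hence $v\circ p_w$ is the orthogonal projection of $v$ onto $P(w)^{-1/2}\mathcal L$. As $d_x$ is the projection of $-v^3$ onto this subspace,

$$\|d_x+v\circ p_w\|\le\|v^3-v\|\le C .$$

It follows that $\langle e_j,d_x\rangle$ and $\langle e_j,d_s\rangle$ are $O(1)$ for every $j$.

Next, $d_s^\circ=-d_x^\circ$. In a simple algebra of rank two, the square of a traceless element is central. So the component of $(d_x\circ d_s)^\circ$ in the $j$th ideal is $\frac12\langle e_j,d_s-d_x\rangle$ times that of $d_x^\circ$. This gives $\|(d_x\circ d_s)^\circ\|\le C\|d_x\|\le C\sqrt r$. Applying Lemma A.3 in each ideal and using (3), we obtain

$$\|\Phi(\xi)^\circ\|\le\lambda^{-1}\|(v_x\circ v_s)^\circ\|=\lambda^{-1}t^2\|(d_x\circ d_s)^\circ\|\le C\theta^2\sqrt r .$$

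Since $\theta r=\beta$, this is the claim. □

**Lemma 7** *Assume that (a) $\alpha\le c_0/r$, or (b) $r_j\le2$ for all $j$, or (c) $p\circ q=0$. Then $\Phi$ has a fixed point $\xi_*$ with $\|\xi_*\|\le C\beta$. Every nonempty set $\Lambda\subseteq B$ with $\Lambda\subseteq\Phi(\Lambda)$ equals $\{\xi_*\}$. In case (b), $\|\xi_*^\circ\|\le C\beta/\sqrt r$, and in case (c), $\xi_*=0$.*

*Proof* In cases (a) and (b), Lemmas 5 and 6 give $\|\Phi(\xi^c)^\circ\|\le\theta\rho/(4\sqrt r)$. By Part 2 of Lemma 5, the convex set $\{\xi\in B:\|\xi^\circ\|\le\rho/\sqrt r\}$ is invariant, and it contains $\Phi^i(B)$ for large $i$. By Part 3, $\Phi$ is a contraction on this set. Hence $\Phi^i(B)$ shrinks to a fixed point $\xi_*$, and $\Lambda\subseteq\bigcap_i\Phi^i(B)=\{\xi_*\}$. The bounds on $\xi_*$ follow from Parts 1 and 2 and Lemma 6.

In case (c), at $\xi=0$ we have $d_x\circ d_s=p\circ q=0$. So $\Phi(0)=0$ by (3) and Lemma A.3, and Part 1 shows that $\Phi^i(B)$ shrinks to $0$. □

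**Theorem 1** *There is an absolute constant $c_0>0$ with the following property. Let $0<\alpha\le c_0/\sqrt r$, and assume one of these conditions:*

*(a) $\alpha\le c_0/r$;*

*(b) $\mathcal K$ is a product of Lorentz cones and half-lines;*

*(c) the problem has a strictly complementary solution.*

*Then, from every admissible starting point, the iterates converge to one and the same maximally complementary solution $(x^\infty,s^\infty)$. It satisfies*

$$(1-C\beta)\bar x\preceq x^\infty\preceq(1+C\beta)\bar x,\qquad(1-C\beta)\bar s\preceq s^\infty\preceq(1+C\beta)\bar s .$$

*In case (c), $(x^\infty,s^\infty)=(\bar x,\bar s)$.*

*Proof* Take the model of Lemma 1. By Lemma 2, it satisfies the corresponding hypothesis of Lemma 7.

Let $(\hat x^k,\hat s^k)$ be the scaling (1) of the $k$th iterate with $\mu=\mu_k$. By Lemma 3 and (4), this sequence is bounded. Each of its accumulation points is a feasible pair of the model with $\mu=1$ and $\xi\in B$. Let $\Lambda\subseteq B$ be the set of these $\xi$.

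The pair $(\hat x^{k+1},\hat s^{k+1})$ is obtained from $(\hat x^k,\hat s^k)$ in two stages. First we take the Dikin step for the subspace $\mathcal L_{\mu_k}$. Then we apply $\Gamma_k^{-1}$ to the primal part and $\lambda_k^{-1}\Gamma_k^*$ to the dual part, where $\lambda_k=\mu_{k+1}/\mu_k$ and $\Gamma_k=g_{\mu_k}^{-1}g_{\mu_{k+1}}$. The direction (2) depends continuously on the pair and on the subspace. Hence, by Lemma 1, if a subsequence converges to the pair with coordinate $\xi$, then its successors converge to the pair with coordinate $\Phi(\xi)$.

Every accumulation point is a limit of such successors, so $\Lambda\subseteq\Phi(\Lambda)$. By Lemma 7, $(\hat x^k,\hat s^k)$ converges to the pair $(x_*,s_*)$ with coordinate $\xi_*$. This pair does not depend on the starting point. Therefore,

$$x^k=P(x(\mu_k)^{1/2})\hat x^k\to P(\bar x^{1/2})x_*,\qquad s^k=P(s(\mu_k)^{1/2})\hat s^k\to P(\bar s^{1/2})s_* .$$

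By (4), $x_*$ and $s_*$ are within $C\beta$ of $e$, and in case (c) they equal $e$. This gives the stated inequalities and the last claim. Maximal complementarity follows from Lemma 2. □

## 5 An SDO problem on which the iterates do not converge

In this section, we show that the order $1/r$ in Theorem 1(a) is best possible. We assume that

$$C_0/r\le\alpha\le c_0/\sqrt r,\qquad\text{that is,}\qquad C_0/\sqrt r\le\beta\le c_0, \tag{8}$$

where $C_0$ is a large absolute constant. In particular, $r$ is large.

### 5.1 The problem

Let $m=r-6$, $\nu=\sqrt{m/10}$, $\gamma_1=1$ and $\gamma_2=2+1/\nu$. In the real variables $a,b,u,y_1,y_2$, consider

$$\min\ y_1+y_2\quad\text{s.t.}\quad X_j=\begin{pmatrix}1&ju&a\\ ju&y_j&\gamma_jb\\ a&\gamma_jb&1\end{pmatrix}\succeq0\ \ (j=1,2),\qquad u\ge0\ \ (m\text{ times}). \tag{9}$$

This is a problem (P) over $\mathbb S^3\times\mathbb S^3\times\mathbb R^m$, with $x=(X_1,X_2,u,\dots,u)$. Its optimal set is the segment $|a|\le1$, $b=u=y_1=y_2=0$. Repeating a constraint to bend the central path is a device of Deza et al. [4].

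Let $E_{ik}$ denote the matrix units, and put $G_j=I+j\nu E_{21}$. Let $G$ act on the $j$th block by $H\mapsto G_jHG_j^T$, and on $\mathbb R^m$ by the factor $\nu$. Let $Z$ act on $\mathbb R^m$ by the factor $\frac12$, and on the $j$th block by

$$H\mapsto\zeta_jH+H\zeta_j^T,\qquad\zeta_j=\tfrac12(E_{22}+j\nu E_{21}).$$

Then $G\lambda^ZG^{-1}$ is the substitution $(a,b,u,y_j)\mapsto(a,\sqrt\lambda\,b,\sqrt\lambda\,u,\lambda y_j)$. It preserves the feasible set and multiplies the objective by $\lambda$.

The point $Ge$ is feasible, with $a=b=0$, $u=\nu$ and $y_j=1+j^2\nu^2$. The inner product of $(G^*)^{-1}e$ with a direction $(a,b,u,y_1,y_2)$ in $\mathcal N$ is

$$y_1+y_2-10\nu u+mu/\nu=y_1+y_2,$$

so $(G^*)^{-1}e$ is dual feasible. Thus, after scaling by $G$, problem (9) is itself the model $(\mathcal L,Z)$ with $\mathcal L=G^{-1}\mathcal N$. Its normalized iterates satisfy $\xi_{k+1}=\Phi(\xi_k)$ exactly for large $k$. In the $j$th block,

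$$p=E_{22}+\tfrac{j\nu}2(E_{12}+E_{21}),\qquad p\circ q=-\tfrac{j^2\nu^2}4\operatorname{diag}(1,1,0),\qquad\Omega H=\tfrac{j\nu}4[E_{21}-E_{12},H]. \tag{10}$$

Conjugation of both blocks by $\operatorname{diag}(1,1,-1)$ preserves the model, so it commutes with $\Phi$. It splits $\mathcal J$ into an even part $\mathcal J_+$ and an odd part $\mathcal J_-$.

The even part $\mathcal J_+=(\mathbb S^2\times\mathbb R)^2\times\mathbb R^m$ is a subalgebra of rank $r$ whose simple ideals have rank at most two. The restriction of $(\mathcal L,Z)$ to $\mathcal J_+$ is a model. So Lemma 7(b) applies to the restriction of $\Phi$, and gives a fixed point $\xi_*\in\mathcal J_+$.

We identify $\mathcal J_-$ with $\mathbb R^4$ by listing the $(1,3)$ and $(2,3)$ entries of the first block and then those of the second. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^4$. On $\mathcal J_-$ we have

$$\Omega=\nu J,\qquad J=\operatorname{diag}\Big(\tfrac14\begin{pmatrix}0&-1\\1&0\end{pmatrix},\ \tfrac12\begin{pmatrix}0&-1\\1&0\end{pmatrix}\Big).$$

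The space $\mathcal L\cap\mathcal J_-$ consists of the vectors $(a,\ b-\nu a,\ a,\ \gamma_2b-2\nu a)$. It is spanned by $(1,0,1,1)$ and $(0,1,0,\gamma_2)$. Up to $O(1/\nu)$, it has the orthogonal basis $(5,-2,5,1)$, $(0,1,0,2)$. Hence, on $\mathcal J_-$ and up to $O(1/\nu)$,

$$\Pi_{34}=\tfrac1{11},\qquad\text{and the first row of }\Pi\text{ is }\ \ell=\tfrac1{11}(5,-2,5,1). \tag{11}$$

### 5.2 Instability and oscillation

The fixed point $\xi_*$ attracts within $\mathcal J_+$, but the next lemma shows that it is unstable in $\mathcal J$.

**Lemma 8** *Under (8), $\Phi'(\xi_*)$ has an eigenvalue of modulus greater than one.*

*Proof* We first locate $\xi_*$. Let $f$ be the identity of a simple ideal of $\mathcal J_+$. Take the inner product of (3) with $f$. At the fixed point this gives

$$\langle f,z^2-n^2z\rangle=t\langle f,d_x\circ d_s\rangle .$$

Since $\|\xi_*\|\le C\beta$, equation (7) turns this into $\langle f,\xi_*\rangle=\theta\langle f,p\circ q\rangle+O(\beta^2)$. By Lemma 7(b), the part of $\xi_*$ that is not central in $\mathcal J_+$ is $O(\beta/\sqrt r)$, which is $O(\beta^2)$ by (8). By (10), the $j$th block of $\xi_*$ is therefore

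$$-\sigma_j\operatorname{diag}(1,1,0)+O(\beta^2),\qquad\sigma_j=\theta j^2\nu^2/4. \tag{12}$$

By symmetry, $\Phi'(\xi_*)$ preserves $\mathcal J_-$. Write its restriction as $I+\theta\nu M$. By (5) and (6), for $\eta\in\mathcal J_-$,

$$\nu M\eta=\nu J\eta+\tfrac12[L(p),L(R\xi_*)]\eta+\tfrac12[L(p),L(R\eta)]\xi_*+O(\sqrt r\beta^2+1)|\eta| .$$

The second term is $\nu K\eta$, where $K$ is skew-symmetric and $\|K\|=O(\beta)$. In matrix notation, the third term is $\frac18[[p,R\eta],\xi_*]$. By (12), its $j$th pair of coordinates is $\frac18\sigma_jp_j(R\eta)_j$ up to $O(\sqrt r\beta^2)|\eta|$, where $p_j$ is the leading $2\times2$ submatrix of the $j$th block of $p$. Using (10), we get

$$M=J+K+\theta\nu^2H+O(\beta^2+r^{-1/2}),\qquad(H\eta)_j=\frac{j^3}{64}\begin{pmatrix}0&1\\1&0\end{pmatrix}(R\eta)_j .$$

The matrix $J$ is normal, with the simple eigenvalues $\pm\mathrm i/4$ and $\pm\mathrm i/2$. For a small real perturbation $E$, the eigenvalue of $J+E$ near $\mathrm i/2$ has real part $\frac12(E_{33}+E_{44})+O(\|E\|^2)$. The matrix $K$ contributes nothing to $E_{33}+E_{44}$. By (11),

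$$\tfrac12(H_{33}+H_{44})=\tfrac18R_{34}=\tfrac1{44}+O(1/\nu).$$

Hence $M$ has an eigenvalue with real part $\theta\nu^2/44+O(\beta^2+r^{-1/2})$. Since $\theta\nu^2\ge\beta/20$, this is positive under (8) when $c_0$ is small and $C_0$ is large. The corresponding eigenvalue of $I+\theta\nu M$ has real part greater than one. □

An instability of the normalized iterates could be invisible in the original variables. The following lemma rules this out.

**Lemma 9** *Assume (8). If the values $a_k$ of the variable $a$ converge along a run of Algorithm 1, then $\xi_k\to\xi_*$.*

*Proof* By Lemma 3, $\|\xi_k\|\le3\beta$ for large $k$. Let $\eta_k$ be the odd part of $\xi_k$.

The odd part of $\Phi$ vanishes on $\mathcal J_+$. For $\|\xi\|\le3\beta$, equations (5), (6) and (8) give $\Phi'(\xi)=I+\theta(\Omega+O(\beta\sqrt r))$. Therefore,

$$\eta_{k+1}=\eta_k+\theta\nu\big(J\eta_k+O(\beta)|\eta_k|\big).$$

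Similarly, the odd part of $U=\xi+\mathcal O(\|\xi\|^2)$ vanishes on $\mathcal J_+$, so at the $k$th iterate it equals $\eta_k+O(\beta)|\eta_k|$. The scaling $G\mu^Z$ does not change the $(1,3)$ entries. Thus (11) gives $a_k=\ell^T\eta_k+O(\beta)|\eta_k|$.

Since $\theta\nu\le\beta$, the discrete Gronwall inequality yields, for $0\le i\theta\nu\le8\pi$,

$$a_{k+i}=\varphi(i\theta\nu)+O(\beta)|\eta_k|,\qquad\varphi(\sigma):=\ell^Te^{\sigma J}\eta_k .$$

The function $\varphi$ is a sum of two sinusoids, with frequencies $1/4$ and $1/2$. On $[0,8\pi]$ it has mean zero and mean square at least $\frac{13}{121}|\eta_k|^2$. So $|\varphi(\sigma)-\varphi(0)|\ge0.3|\eta_k|$ for some $\sigma$ in this interval. For small $c_0$, it follows that

$$\max_{i\ge0}|a_{k+i}-a_k|\ge|\eta_k|/4 ,$$

where the maximum runs over $i\theta\nu\le 8\pi$.

If $a_k$ converges, then $\eta_k\to0$. The set $\Lambda$ of accumulation points of $\xi_k$ then lies in $B\cap\mathcal J_+$ and satisfies $\Lambda\subseteq\Phi(\Lambda)$. Lemma 7(b) gives $\Lambda=\{\xi_*\}$. □

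**Theorem 2** *There are absolute constants $c_0,C_0>0$ with the following property. Let $C_0/r\le\alpha\le c_0/\sqrt r$, and apply Algorithm 1 to problem (9). From every admissible starting point, the iterates stay admissible and $\mu_k\le(1-\alpha/\sqrt r)^k\mu_0$. For Lebesgue-almost every admissible starting point, the sequence $x^k$ does not converge.*

*Proof* The first assertion is Lemma 3. For the second, we use the stable manifold argument familiar from gradient methods [12].

Since $\|\Phi'-I\|\le C\theta\sqrt r<1$, the map $\Phi$ is a local diffeomorphism. By the center-stable manifold theorem [18, Theorem III.7], the points whose forward orbits stay in a small neighborhood of $\xi_*$ lie on a $C^1$ manifold. Its codimension is the number of eigenvalues of $\Phi'(\xi_*)$ outside the closed unit disc, which is positive by Lemma 8. Near the central path, $(\mu,\xi)$ are smooth coordinates for the feasible pairs. So the pairs whose coordinate $\xi$ lies on this manifold form a null set $\mathcal Z$. By Lemma 9, every convergent run has an iterate in $\mathcal Z$.

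The Dikin step is a real analytic map on the strictly feasible set, which is convex and relatively open. Near the central path it has the form $(\mu,\xi)\mapsto(\lambda(\xi)\mu,\Phi(\xi))$, so its Jacobian determinant is not identically zero. Its critical set is therefore null, and preimages of null sets are null. The starting points of convergent runs lie in a countable union of iterated preimages of $\mathcal Z$, and hence form a null set. □

## 6 Conclusions

Among constant steplengths $\alpha\le c_0/\sqrt r$, the threshold for convergence of the Dikin-type iterates on all SCO problems is of order $1/r$. Below the threshold, the iterates converge without strict complementarity, and their limit does not depend on the admissible starting point. Above it, they can oscillate forever along the optimal face. Such a failure requires both a simple component of rank at least three and the absence of a strictly complementary solution.

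For general SDO, choosing a constant steplength that guarantees convergence raises the iteration bound from $O(rL)$ to $O(r^{3/2}L)$. For SOCO it does not change the order of the bound. We have not optimized the constants, and the counterexample needs a large $r$. Our results do not cover the adaptive steplengths and safeguard steps used in the experiments of [14].

## References

1. Basu, S., Mohammad-Nezhad, A.: On the central path of semidefinite optimization: degree and worst-case convergence rate. arXiv:2105.06630 (2021).
2. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006).
3. Bruin, H., Fokkink, R., Gu, G., Roos, C.: On the chaotic behavior of the primal-dual affine-scaling algorithm for linear optimization. arXiv:1409.6108 (2014).
4. Deza, A., Nematollahi, E., Terlaky, T.: How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. Mathematical Programming, 113, 1-14 (2008).
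5. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press (1994).
6. Faybusovich, L.: Euclidean Jordan algebras and interior-point algorithms. Positivity, 1, 331-357 (1997).
7. Gonzaga, C.C., Tapia, R.A.: On the convergence of the Mizuno–Todd–Ye algorithm to the analytic center of the solution set. SIAM Journal on Optimization, 7, 47-65 (1997).
8. Gu, G., Zangiabadi, M., Roos, C.: Full Nesterov–Todd step infeasible interior-point method for symmetric optimization. European Journal of Operational Research, 214, 473-484 (2011).
9. Halická, M., de Klerk, E., Roos, C.: On the convergence of the central path in semidefinite optimization. SIAM Journal on Optimization, 12, 1090-1099 (2002).
10. Jansen, B., Roos, C., Terlaky, T.: A polynomial primal-dual Dikin-type algorithm for linear programming. Mathematics of Operations Research, 21, 341-353 (1996).
11. de Klerk, E., Roos, C., Terlaky, T.: Polynomial primal-dual affine scaling algorithms in semidefinite programming. Journal of Combinatorial Optimization, 2, 51-69 (1998).
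12. Lee, J.D., Simchowitz, M., Jordan, M.I., Recht, B.: Gradient descent only converges to minimizers. Conference on Learning Theory (2016).
13. Luo, Z.-Q., Sturm, J.F., Zhang, S.: Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming. SIAM Journal on Optimization, 8, 59-81 (1998).
14. Mohammad-Nezhad, A., Terlaky, T.: A polynomial primal-dual affine scaling algorithm for symmetric conic optimization. Computational Optimization and Applications, 66, 577-600 (2017).
15. Muramatsu, M., Vanderbei, R.J.: Primal-dual affine-scaling algorithms fail for semidefinite programming. Mathematics of Operations Research, 24, 149-175 (1999).
16. Nesterov, Y.E., Todd, M.J.: Self-scaled barriers and interior-point methods for convex programming. Mathematics of Operations Research, 22, 1-42 (1997).
17. Schmieta, S.H., Alizadeh, F.: Extension of primal-dual interior point algorithms to symmetric cones. Mathematical Programming, 96, 409-438 (2003).
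18. Shub, M.: Global Stability of Dynamical Systems. Springer (1987).
19. Sturm, J.F., Zhang, S.: Symmetric primal-dual path-following algorithms for semidefinite programming. Applied Numerical Mathematics, 29, 301-315 (1999).
20. Tapia, R.A., Zhang, Y., Ye, Y.: On the convergence of the iteration sequence in primal-dual interior-point methods. Mathematical Programming, 68, 141-154 (1995).

## Appendix A Euclidean Jordan algebras

We use the notation $L(x)s=x\circ s$, $P(x)=2L(x)^2-L(x^2)$ and $\langle x,s\rangle=\operatorname{tr}(x\circ s)$. The following facts are stated without proof.

**Lemma A.1** ([5, Chapters II–IV]) *We have $\|L(a)\|\le\|a\|$ and $L(u^3)=3L(u^2)L(u)-2L(u)^3$. For $x\succ0$, we have $\det(P(x^{1/2})s)=\det x\det s$. A Jordan frame of $x$ gives an orthogonal Peirce decomposition $\mathcal J=\bigoplus_{i\le j}\mathcal J_{ij}$, with $\mathcal J_{ji}=\mathcal J_{ij}$. The operator $P(x^{1/2})$ acts on $\mathcal J_{ij}$ as the scalar $\sqrt{\lambda_i(x)\lambda_j(x)}$. The form $\langle a\circ a',a''\rangle$ vanishes on a triple of Peirce spaces unless the triple is $(\mathcal J_{ij},\mathcal J_{jk},\mathcal J_{ki})$ for some, not necessarily distinct, $i,j,k$.*

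**Lemma A.2** ([5, Chapters II–III]) *Every automorphism $g$ of $\mathcal K$ satisfies $P(gx)=gP(x)g^*$. The Lie algebra of the automorphism group consists of the operators $Z=L(p)+\Omega$, where $p=Ze$ and $\Omega$ is a derivation. Derivations are skew-adjoint, preserve every simple ideal, and annihilate central elements. Every commutator $[L(a),L(a')]$ is a derivation, and for symmetric matrices it is the map $H\mapsto\frac14[[a,a'],H]$. The trace of $L(p)$ on the $j$th simple ideal $\mathcal J_j$ is $(\dim\mathcal J_j/r_j)\langle e_j,p\rangle$.*

**Lemma A.3** ([17, Proposition 21 and Lemma 30]) *Let $x,s\succ0$ and $z=P(x^{1/2})s$. Then $z$ has the same eigenvalues as $v^2$. These are unchanged when $(x,s)$ is replaced by $(gx,(g^*)^{-1}s)$ for an automorphism $g$ of $\mathcal K$. Moreover, with $\mu=\langle x,s\rangle/r$,*

$$\lambda_{\min}(z)\ge\lambda_{\min}(x\circ s),\qquad\lambda_{\max}(z)\le\lambda_{\max}(x\circ s),\qquad\|z-\mu e\|\le\|x\circ s-\mu e\| .$$

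**Lemma A.4** ([8, Lemmas 2.13 and 2.15], [14, Lemma 1]) *If $\langle d_x,d_s\rangle=0$, then every eigenvalue of $d_x\circ d_s$ has modulus at most $\frac14\|d_x+d_s\|^2$. If $v\succ0$ and $(v+t'd_x)\circ(v+t'd_s)\succ0$ for all $t'\in[0,t]$, then $v+td_x\succ0$ and $v+td_s\succ0$.*
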